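# Uncertainty and Fuzzy Preferences in Simple Temporal Problems: PSPACE-Completeness of Optimal Dynamic Controllability and a Faster Algorithm for the Rectangular Case

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that schedules activities of uncertain duration would like to do as well as if it had known the durations in advance. For Simple Temporal Problems with Preferences and Uncertainty, this ability is called optimal dynamic controllability. Rossi, Venable, and Yorke-Smith (2006) stated that, for fuzzy semi-convex preferences, it can be tested in time $O(n^5\ell)$, with $n$ time-points and $\ell$ preference levels. We work under the same assumptions, with integer time. We show that the property is PSPACE-complete when $\ell$ is part of the input, and coNP-hard already for $\ell=2$. The published bound therefore fails unless P = NP. We then isolate the class of *rectangular* problems, which contains every problem that the published algorithm accepts. On this class we decide the property, and find the best controllable preference level, in time $O(n^3\log\ell+kn^2\ell)$, where $k$ is the number of uncertain durations. Optimal strong controllability is decided within the same bound without rectangularity.

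## 1. Introduction

Many scheduling tasks combine durations that the agent cannot control with preferences about when things should happen. A satellite must wait for clouds to clear before taking an image, and the image may lose value the later it is delivered. The best achievable schedule depends on the weather, which the agent learns only during execution.

Rossi, Venable, and Yorke-Smith (2006), whom we abbreviate as RVY, model such tasks as *Simple Temporal Problems with Preferences and Uncertainty* (STPPUs). An STPPU is *Optimally Dynamically Controllable* (ODC) if an agent that sees only the past can obtain, in every situation, the best preference possible in that situation. It is *Optimally Strongly Controllable* (OSC) if a fixed assignment does so. Their main result is that, for fuzzy semi-convex preferences, ODC can be tested in time $O(n^5\ell)$. They also give the bound $O(n^3\ell)$ for OSC.

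Dynamic controllability without preferences has since been brought down to cubic time (Morris, 2014; Cairo, Hunsberger, & Rizzi, 2018), so one might expect to improve the bound by changing a subroutine. This does not work, because the RVY algorithms give wrong answers on problems with three time-points. In this paper we determine the actual complexity of ODC, and give algorithms that are correct and faster.

All results assume integer time and fuzzy semi-convex preferences. Here $k$ is the number of contingent links.

| Problem | Stated by RVY | This paper |
|---|---|---|
| ODC, $\ell$ part of the input | $O(n^5\ell)$ | PSPACE-complete |
| ODC, two levels | $O(n^5)$ | coNP-hard |
| ODC, preferences only on deadlines | $O(n^5\ell)$ | coNP-complete |
| ODC and best level, rectangular problems | $O(n^5\ell)$ | $O(n^3\log\ell+kn^2\ell)$ |
| OSC and best level | $O(n^3\ell)$ | $O(n^3\log\ell+kn^2\ell)$ |

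A problem is rectangular if, for each level above the lowest, the situations in which that level is achievable form a product of intervals. Both hardness results use only polynomially bounded numbers.

Section 2 gives the background, and Section 3 introduces rectangular problems. Sections 4 and 5 treat strong and dynamic controllability. Section 6 explains how the algorithms can be combined, Section 7 discusses related work, and Section 8 concludes. The proofs are in Appendix A.

## 2. Background

### 2.1 Temporal Problems with Preferences and Uncertainty

A Simple Temporal Problem (STP) is a system of bounds on differences between time-points (Dechter, Meiri, & Pearl, 1991). We represent the inequality $v\ge u+c$ by an *arc* $(u,v,c)$ from $u$ to $v$ of length $c$. With this sign convention, an STP is consistent iff it has no positive cycle. For $n$ points and $m$ arcs, this can be tested in time $O(mn)$. Given one solution, used as a potential function, Dijkstra's algorithm finds the longest paths from or to a point in time $O(m+n\log n)$.

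**Definition 1 (STPPU).** An STPPU $P$ has $n$ integer time-points and $m$ binary constraints. Each constraint has a finite interval of allowed differences, and a function from that interval to the *levels* $1<\dots<\ell$. The function is *semi-convex*: for every $\beta$, the differences of level at least $\beta$ form an interval.

Among the constraints are $k$ *contingent links* $(A_i,C_i)$, with intervals $[l_i,u_i]$ and $l_i\ge1$. Nature chooses the durations $C_i-A_i$. The points $C_i$ are distinct. All other points, including the $A_i$, are *executable*. □

The levels are the ranks of the fuzzy preference values. In time bounds we assume $n\le m\le n^2$, $k\ge1$ and $\ell\ge2$. As in RVY, the interval of a constraint at a given level is available in constant time.

**Definition 2 (preference, cut, situation).** A *schedule* $s$ assigns a time to every point. Its preference $\mathrm{pref}(s)$ is the least level it obtains on any constraint, or $0$ if it leaves some interval. The *cut* $Q^\beta$ is the STP that keeps only the differences of level at least $\beta$. A *situation* is a vector of durations $\omega\in B_1=\prod_i[l_i,u_i]$. We write $\mathrm{opt}(\omega)$ for the largest preference of a schedule with durations $\omega$. □

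### 2.2 Controllability with Preferences

**Definition 3 (strategy).** A *strategy* $S$ maps each situation $\omega$ to a schedule $S(\omega)$ with durations $\omega$. The *history* of a schedule at time $t$ lists the links that have finished by time $t$, with their durations. $S$ is *dynamic* if, whenever $S(\omega)$ and $S(\omega')$ have the same history at $t$, they execute the same executable points at $t$. It is *strong* if the times of the executable points do not depend on $\omega$. □

**Definition 4 (controllability).** $P$ is *$\alpha$-DC* (respectively *$\alpha$-SC*) if some dynamic (respectively strong) strategy satisfies, for every $\omega$,
$$\mathrm{pref}(S(\omega))\ge1\quad\text{and}\quad \mathrm{pref}(S(\omega))\ge\min\{\alpha,\mathrm{opt}(\omega)\}.$$
A strategy meeting the first condition is *viable*. ODC and OSC are the cases $\alpha=\ell$. □

Definition 3 compares histories at a common time, which is Hunsberger's (2009) correction of the older wording used by RVY. It also lets the agent react instantaneously. RVY let the agent see only strictly earlier events, and their convention reduces to ours on replacing each $C_i$ by $C_i+1$. The examples and the hardness proofs below are valid under either wording and either convention.

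## 3. Rectangular STPPUs

Let $\beta^*$ be the highest level with a consistent cut. If there is none, $P$ is not controllable at any level. For $2\le\beta\le\beta^*$, put
$$\Omega_\beta=\{\omega:\mathrm{opt}(\omega)\ge\beta\},$$
and let $B_\beta$ be the smallest box, that is, product of integer intervals, containing $\Omega_\beta$. Its sides are the intervals that path consistency leaves on the links of $Q^\beta$.

**Definition 5 (rectangular STPPU).** $P$ is *rectangular* if $\Omega_\beta=B_\beta$ for $2\le\beta\le\beta^*$. □

Every problem with one link is rectangular. So is every problem that the RVY algorithm Best-DC declares ODC, since that algorithm checks that each path-consistent cut is dynamically controllable. Theorem 6(1) of RVY asserts, in effect, that all problems are rectangular. This is not so.

**Example 1.** Two links $(A,C_1)$ and $(A,C_2)$ have interval $[1,2]$ and constant level 2. The difference $C_2-C_1\in[-1,1]$ has level 2 at $0$ and level 1 elsewhere. The agent has nothing to decide, so the problem is OSC and ODC. However, $\Omega_2=\{(1,1),(2,2)\}$ while $B_2=[1,2]^2$. Both Best-SC and Best-DC require level 2 in the situation $(1,2)$, and so reject the problem. □

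Best-DC has a second, independent error in the way it combines levels.

**Example 2.** A single link $(A,C)$ has interval $[2,10]$, with level 2 on $[2,4]$ and level 1 elsewhere. An executable point $X$ has the hard constraint $C-X\in[-1,1]$. Executing $X$ at $C+1$ is always optimal, so the problem is ODC. At level 1, $X$ must wait for $C$ or for time $A+9$. At level 2, $X\le A+5$. The RVY procedure Merge compares 9 with 5 and fails, although at level 2 the occurrence of $C$ always ends the wait in time. □

## 4. Determining Optimal Strong Controllability and $\alpha$-Strong Controllability

A strong strategy can be checked one constraint at a time, and each constraint involves at most two durations. Pairwise information about $\Omega_\beta$ is therefore enough.

### 4.1 Algorithm Pair-SC

For $v=C_i$ put $a(v)=A_i$ and $\omega_v=\omega_i$. For executable $v$ put $a(v)=v$ and $\omega_v=0$. Let $\Delta_\beta(u,v)$ be the maximum of $\omega_u-\omega_v$, taken over $B_1$ if $\beta=1$ and over $\Omega_\beta$ otherwise.

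> **Pair-SC**
> 1. Find $\beta^*$ and a solution of $Q^{\beta^*}$ by binary search.
> 2. For each $\beta\le\beta^*$, rewrite each arc $(u,v,c)$ of $Q^\beta$ as $(a(u),a(v),c+\Delta_\beta(u,v))$.
> 3. By binary search, find the largest $\alpha\le\beta^*$ for which the rewritten arcs of levels $1,\dots,\alpha$ are jointly consistent.
> 4. Return $\ell$ if $\alpha=\beta^*$, and $\alpha$ otherwise.

### 4.2 Properties of Pair-SC

**Theorem 1.** *For every STPPU, Pair-SC returns the largest $\alpha$ for which it is $\alpha$-SC, or $0$ if there is none. It runs in time $O(mn\log\ell+k\ell(m+n\log n))$.*

## 5. Determining Optimal Dynamic Controllability and $\alpha$-Dynamic Controllability

### 5.1 The Complexity of Testing ODC

Our main result is the following.

**Theorem 2.** *Deciding whether an STPPU is ODC, or $\alpha$-DC for a given $\alpha$, is PSPACE-complete when the number of levels is part of the input. Hardness holds even if all interval bounds have absolute value $O(n^2)$.*

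The reduction represents a true formula by one unit of delay that Nature can force on the agent. Each quantifier offers Nature two possible futures, one for each value of its variable. The agent must prepare for both before it learns which one occurs. For a universal quantifier, the full delay arises only if the delays forced by the two futures are added together.

Upper bounds on contingent points make Nature copy the current truth assignment from one stage to the next. The agent cannot enforce these bounds. The construction ensures that, when Nature breaks one, advance knowledge of the durations would not have helped either.

This reduction uses many levels. A simpler one shows that bounding their number does not restore tractability.

**Theorem 3.** *Deciding ODC is coNP-hard with two levels and interval bounds of absolute value $O(n)$. This holds even if the only non-constant preference function is a deadline on the whole schedule.*

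### 5.2 Algorithm Box-DC

The algorithm looks for a dynamic strategy that attains level $\beta$ throughout $B_\beta$, for every $\beta$. It works upwards through the levels, passing to each level the constraints derived at the previous one.

One level is handled by the procedure Close. Its input is a box $B=\prod_i[l_i,u_i]$ and a set of arcs $G$, which includes $(A_i,C_i,l_i)$ and $(C_i,A_i,-u_i)$ for every $i$. When we discuss Close, $l_i$ and $u_i$ refer to this box.

Let $G^-$ be the current $G$ together with the *lower-case arcs* $(C_i,A_i,-l_i)$. Close uses two truncated Dijkstra searches, in which unreached points have label $-\infty$.

- The *forward search* for link $j$ computes longest-path labels $\eta_j$ in $G^-$ without the lower-case arc of $j$. It starts from $\eta_j(C_j)=u_j$, and expands only points whose label exceeds $l_j$.
- The *backward search* for link $i$ computes labels $\rho_i$ for longest paths to $C_i$ in $G^-$. It starts from $\rho_i(C_i)=0$, and expands only points whose label is at most $0$.

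> **Close$(G,B)$**
> 1. Fail if $G^-$ has a positive cycle, initially or after any addition to $G$.
> 2. While some link is unfinished:
>    - If the stack is empty, push an unfinished link. Let $j$ be the top link, and compute $\eta_j$.
>    - If $\eta_j(A_i)>l_j$ for some unfinished $i$, fail if $i$ is on the stack, and push $i$ if it is not.
>    - If there is no such $i$, add $(A_j,v,\min\{l_j,\eta_j(v)\})$ to $G$ for every reached $v$. Mark $j$ finished and pop it.
> 3. Compute every $\rho_i$. Let $D$ consist of the arcs $(v,A_i,\rho_i(v)-l_i)$ with $\rho_i(v)>0$.
> 4. Return $G$, $D$, and the last labels $\eta_j$ computed for each link.

The returned labels stand for the *waits*
$$v\ge\min\{C_j,\ A_j+\eta_j(v)\}.$$
At the next level, a wait is replaced by an ordinary arc that takes the new upper bound of the link into account. This avoids the error in Example 2. Write $u_j^\beta$ for the upper bound of link $j$ in $B_\beta$.

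> **Box-DC**
> 1. Compute $\beta^*$, a solution of $Q^{\beta^*}$, and the boxes $B_\beta$.
> 2. For $\beta=1,\dots,\beta^*$:
>    - Let $G$ consist of the arcs of $Q^\beta$ and the link arcs of $B_\beta$.
>    - If $\beta>1$, add $G_{\beta-1}$ and $D_{\beta-1}$. For every finite label $\eta_j^{\beta-1}(v)$, also add $(C_j,v,\min\{0,\eta_j^{\beta-1}(v)-u_j^\beta\})$.
>    - Set $(G_\beta,D_\beta,\eta^\beta)\leftarrow$ Close$(G,B_\beta)$. If this fails, return $\beta-1$.
> 3. Return $\ell$.

### 5.3 Properties of Box-DC

**Theorem 4.** *Let $P$ be any STPPU and let $1\le\alpha\le\ell$. Box-DC returns at least $\alpha$ iff $P$ is $\alpha$-DC and $\Omega_\beta=B_\beta$ for $2\le\beta\le\min\{\alpha,\beta^*\}$. In particular, on rectangular problems it decides ODC and finds the highest level of $\alpha$-DC. It runs in time*
$$O\big(mn\log\ell+k\ell(m+kn+n\log n)\big)\subseteq O(n^3\log\ell+kn^2\ell).$$

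### 5.4 The Execution Algorithm

The agent starts with the constraints of the highest level at which Close succeeded. It executes each point as soon as the derived lower bounds and waits permit. When the observations exclude the current box, it continues with the highest box that is still possible. The exact rule is given in Lemma 6.

If all preferences favour earliness, it suffices to apply this rule at level 1. Call $P$ a *deadline problem* if it has an executable origin $X_0$ that no point precedes in any solution of $Q^1$, and every non-constant preference function is a non-increasing function of some difference $v-X_0$.

**Corollary 1.** *Deciding ODC of deadline problems is coNP-complete.*

## 6. Using the Algorithms

Pair-SC is exact on every problem, and Box-DC is exact on rectangular ones. On an arbitrary problem, any level returned by either algorithm is attained by a dynamic strategy, so the larger of the two can safely be used.

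Rectangularity need not be checked beforehand, because an output of $\ell$ from Box-DC certifies both rectangularity and ODC. A smaller output rules out ODC only if the problem is known to be rectangular.

## 7. Related Work

The model, the controllability notions and the idea of processing cuts from the bottom up are due to RVY. Falda, Rossi, and Venable (2007) embed STPPUs in conditional temporal problems with preferences. We know of no earlier correction of the RVY algorithms and no earlier hardness result for ODC in this setting.

Pair-SC extends the rewriting of Vidal and Fargier (1999). Waits and their reductions come from Morris, Muscettola, and Vidal (2001). Lower-case arcs, and the condition under which a path may use them, come from Morris (2006). Close adapts the algorithm of Cairo et al. (2018), including its use of potentials and a stack of links; see also Hunsberger and Posenato (2022). That algorithm treats one network without preferences in time $O(mn+k^2n+kn\log n)$. Our additions are the transfer of constraints between levels and the proof that a strategy for one level extends to the level below. We also pay the $mn$ term only $O(\log\ell)$ times.

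Dynamic controllability is known to be PSPACE-complete for networks with conditions (Cairo & Rizzi, 2016) or disjunctions (Bhargava & Williams, 2019). Our reduction shares with that of Cairo and Rizzi the encoding of a quantified formula by delays. In our setting, however, every cut is a plain STP, so conditional behaviour has to be obtained from the optimality requirement. The reuse of one subnetwork in two possible futures recalls the magic loops of Hunsberger (2013).

Theorem 3 is inspired by the NP-completeness of deciding whether an activity can be critical in a project network with interval durations (Chanas & Zieliński, 2002; see also Fortin, Zieliński, Dubois, & Fargier, 2010).

## 8. Summary and Future Work

Fuzzy semi-convex preferences leave strong controllability polynomial, but make dynamic controllability PSPACE-complete. The hardness requires dependence between the durations that permit a given preference. On rectangular problems, where there is no such dependence, at most cubic time per level suffices.

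Two questions remain open. For a fixed number of levels, we have placed ODC only between coNP-hard and PSPACE. We also do not know whether ODC is fixed-parameter tractable in the number of links.

## Appendix A

When the schedule is clear, we write $v$ for the time of the point $v$.

**Lemma 1.** *Let $S$ be dynamic and $\omega\ne\omega'$. At the first time at which $S(\omega)$ and $S(\omega')$ differ, one of them has a point $C_i$ with $\omega_i\ne\omega_i'$, and $A_i$ has the same time in both. In particular, if the situations differ only on link $i$, the schedules agree before $A_i+\min\{\omega_i,\omega'_i\}$.*

**Proof.** If no contingent point differed at that time, the histories would be equal, and no executable point would differ either. So some $C_i$ differs. Its activation point is earlier, hence common to both schedules, and therefore $\omega_i\ne\omega_i'$. □

### A.1 Proof of Theorem 1

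A fixed assignment $\delta$ to the executable points satisfies an arc $(u,v,c)$ in situation $\omega$ iff
$$\delta(a(v))\ge\delta(a(u))+c+\omega_u-\omega_v.$$
It witnesses $\alpha$-SC iff it satisfies $Q^1$ on $B_1$, and $Q^\beta$ on $\Omega_\beta$ for $2\le\beta\le\min\{\alpha,\beta^*\}$. These conditions are exactly the rewritten arcs, which proves correctness.

It remains to compute $\Delta_\beta$. The case $\beta=1$ is immediate. For $\beta\ge2$, let $d(x,y)$ be the supremum of $y-x$ in $Q^\beta$. If at most one of $u,v$ is contingent, then $\Delta_\beta(u,v)$ is $0$, $d(A_i,C_i)$ or $d(C_i,A_i)$. Otherwise,
$$\Delta_\beta(C_i,C_j)=\min\{d(A_i,C_i)+d(C_j,A_j),\ d(A_i,A_j)+d(C_j,C_i)\}.$$
Indeed, the dual of maximizing $C_i-A_i-C_j+A_j$ is an uncapacitated minimum-cost flow problem, with unit supplies at $A_i,C_j$ and unit demands at $C_i,A_j$. Both programs have integral optima by total unimodularity. An optimal flow consists of two shortest paths, and there are two ways to pair their ends.

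A solution of $Q^{\beta^*}$ is a potential for every consistent cut. Hence $O(k)$ Dijkstra searches per level give all the required distances. In step 3 we keep only the strongest rewriting of each original arc, so each test involves $O(m)$ arcs. The two binary searches cost $O(mn\log\ell)$. □

### A.2 Proof of Theorem 2

**Membership.** By Lemma 1, a dynamic strategy can be described in rounds (compare Hunsberger, 2009). In each round the agent either waits for a running link to finish, or proposes a time and a nonempty set of points to execute then. Nature either lets the proposal take effect, or interrupts no later than the proposed time by finishing some links. Its answers must respect the link intervals. Each round fixes at least one point, so there are at most $n$ rounds.

Let $w$ be the largest absolute value of an interval bound. We may put the first event at time $0$. Suppose that a viable strategy leaves a gap longer than $w+1$ between consecutive events. No constraint spans this gap and no link runs during it, so the agent can shorten it to $w+1$ without changing any preference.

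Thus all moves have polynomial length. The conditions of Definition 4 can be tested on the final schedule in polynomial time. The problem is therefore in alternating polynomial time, which equals PSPACE (Chandra, Kozen, & Stockmeyer, 1981).

**The construction.** Let $\Phi$ be a quantified Boolean formula with variables $x_1,\dots,x_r$, quantified in this order, and a matrix of $q$ nonempty clauses. Deciding whether $\Phi$ is false is PSPACE-complete (Stockmeyer & Meyer, 1973). We build an STPPU that is ODC iff $\Phi$ is false.

An *$i$-assignment* is a set containing exactly one literal of each of $x_1,\dots,x_i$. It is *true* or *false* according to the value of the rest of $\Phi$ under it. The complement of a literal $e$ is $\bar e$.

The time-points are arranged in a list.

- The list begins with $T,F,M_0,Z_{0,0}$.
- For $i=1,\dots,r$, *stage $i$* begins with $X_i,Y_i,M_i,R_{i,0},Z_{i,0}$, and continues with *layers* $p=1,\dots,i$. Layer $p$ has a block for $e=x_p$, a block for $e=\bar x_p$, and then the point $Z_{i,p}$. The block for $e$ is $W_{i,e},R_{i,e}$, followed by $I_{i,e},K_{i,e}$ if $p<i$.
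- Next comes $Y_{r+1}$. Finally, for each clause $c=1,\dots,q$, there is a point $V_{c,e}$ for each of its literals, followed by $J_c$.

We abbreviate
$$H_i=Z_{i-1,0},\qquad E_i=Z_{i-1,i-1},\qquad J_0=E_{r+1}.$$
We write $R^-_{i,e}$ for the last $R$-point before $R_{i,e}$. Throughout, $p$ denotes the layer of $e$.

Let $n$ be the length of the list. The *offset* of its $j$-th point is its time minus $j(2n+1)$. For the rest of this proof, names of points denote their offsets, and intervals refer to differences of offsets. Consecutive points not joined by a link receive a constraint with interval $[-2n,2n]$ and constant level $\ell$.

The links are:

- $(T,M_0)$, $(Z_{i,p-1},W_{i,e})$ and $(J_{c-1},V_{c,e})$, with interval $[-1,0]$;
- $(E_i,M_i)$ and $(I_{i,e},K_{i,e})$, with interval $[-2,0]$.

We name a link by its contingent point. It is *short* at the lower end of its interval and *long* at $0$. In every solution of $Q^1$, the points occur strictly in list order. By Lemma 1, a viable strategy is thus dynamic iff each executable point depends only on the links listed before it.

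The links $M_i$, for $i\ge0$, and $W_{i,e}$ are called *guards*. Let $\ell$ be their number plus two, and give them the *ranks* $\ell,\ell-1,\dots,3$ in list order. A guard of rank $\gamma$ has level $\ell$ when short and level $\gamma-1$ otherwise. The other links have constant level $\ell$.

Each inequality below is a constraint with interval $[-2n,2n]$, and has level $\ell$ when it holds. The first three groups are *basic*, and have level 1 when violated.

*Forward constraints:*
$$Z_{i,0}\ge M_i\ \ (i\ge0),\qquad Z_{i,p}\ge W_{i,e},\qquad J_c\ge V_{c,e},$$
$$Z_{i,0}\ge X_i-1\ \ (x_i\text{ universal}),\qquad Z_{i,0}\ge E_i-1\ \ (x_i\text{ existential}),$$
$$I_{i,e}\ge R_{i,e},\qquad I_{i,e}\ge W_{i-1,\bar e}-1,\qquad I_{i,e}\ge M_i\qquad(p<i).$$

*Return constraints:*
$$F\ge Y_1,\qquad Y_{r+1}\ge J_q,\qquad X_i\ge Y_{i+1},\qquad R_{i,x_i}\ge Y_{i+1},$$
$$Y_i\ge X_i\ \ (x_i\text{ existential}),\qquad R^-_{i,e}\ge K_{i,e}\ \ (p<i).$$

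*Caps:*
$$W_{i,e}\le W_{i-1,e}\ \ (p<i),\qquad K_{i,e}\le W_{i-1,e}-1\ \ (p<i),$$
$$W_{i,\bar x_i}\le E_i-1,\qquad V_{c,e}\le W_{r,e}.$$

Finally, each guard has one *guarded constraint*. If the guard has rank $\gamma$, this constraint has level $\gamma-1$ when violated.

| Guard | Guarded constraint |
|---|---|
| $M_0$ | $T\ge F+1$ |
| $M_i$, $i\ge1$ | $Y_i\ge R_{i,0}+1$ |
| $W_{i,e}$ | $R^-_{i,e}\ge R_{i,e}$ |

All these preference functions are monotone, hence semi-convex. Constraints on the same pair are merged by taking the minimum, which preserves semi-convexity. The construction takes polynomial time, and all actual interval bounds have absolute value $O(n^2)$.

**A reference schedule.** For every situation $\omega$ we define a schedule $s_\omega$. Put $T=0$. Each $Z$-, $J$- and $I$-point takes the least value allowed by the forward constraints in which it is the left-hand side. Let
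$$\Lambda_i=\{e:W_{i,e}=Z_{i,0}\},\qquad\Lambda_0=\emptyset.$$
Call stage $i\ge0$ *refuted* if $\Lambda_i$ is contained in a false $i$-assignment. In that case let $a_i$ be the lexicographically first such assignment. The remaining points are set as follows.

- $X_i=E_i-1$ if $\Lambda_{i-1}\cup\{x_i\}$ is a false $i$-assignment, and $X_i=E_i$ otherwise.
- $Y_i=H_i-1$ if stage $i-1$ is refuted, and $Y_i=H_i$ otherwise.
- An $R$-point in layer $p$ of stage $i$, taking $p=0$ for $R_{i,0}$, has the default value
$$U_{i,p}=\max\{Z_{i-1,\min(p,i-1)}-1,\ M_i\}.$$
It is *lowered* to $\min\{U_{i,p},H_i-2\}$ if stage $i-1$ is refuted, $M_i$ is short, and every $e\in\Lambda_i$ whose point $W_{i,e}$ precedes it belongs to $a_{i-1}$.
- $F=\max\{-1,Y_1\}$.

Every executable point except $F$ depends only on earlier links. Every offset is at most $0$, and each one after the first is at least some earlier offset minus $2$. All offsets therefore lie in $[-2n,0]$, and $\mathrm{pref}(s_\omega)\ge1$.

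The following facts about $s_\omega$ come directly from the definitions:
$$H_i=Z_{i-1,0}\ge\dots\ge Z_{i-1,i-1}=E_i\ge U_{i,i}\ge Z_{i,0}\ge Y_{i+1},\tag{1}$$
$$W_{i-1,e}\ge Z_{i-1,p}-1\ge E_i-1,\qquad I_{i,e}\le U_{i,p}\le Z_{i-1,p}\qquad(p<i),\tag{2}$$
$$e\notin\Lambda_{i-1}\ \Longrightarrow\ W_{i-1,e}\le H_i-1\qquad(p<i).\tag{3}$$
Moreover, $U_{i,p}$ is non-increasing in $p$, and $J_c$ is non-increasing in $c$. Also, $E_i=H_i$ iff $\Lambda_{i-1}$ contains a literal of each of $x_1,\dots,x_{i-1}$. The statements that concern only stage $i-1$ hold for $i=r+1$ as well.

Call $\omega$ *admissible* if $s_\omega$ satisfies all caps. Whether the cap on a contingent point holds depends only on the durations up to that point. By (1) and (2), a short link never breaks its own cap. Hence any initial sequence of durations that breaks no cap becomes an admissible situation when completed with short links.

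**Lemma 2.** *For every $\omega$, $\mathrm{pref}(s_\omega)=\mathrm{opt}(\omega)$. If $\omega$ is admissible, this value is the least level $\mu(\omega)\ge2$ of a link in $\omega$.*

**Proof.** First suppose that $s_\omega$ breaks the cap on a point $v$. The right-hand side of this cap is at a distance fixed by $\omega$ from a point $u$. This point is either $E_i$ or the activation point of the $W$-link on that side.

Say that a point is *tied* to $u$ if it is reached from $u$ by a chain of links and forward constraints that hold with equality in $s_\omega$. If $v$ is tied to $u$, then every schedule with durations $\omega$ that satisfies the forward constraints breaks the same cap. In that case $\mathrm{opt}(\omega)=1$, and $s_\omega$ is optimal. We show that $v$ is always tied to $u$.

Each $Z_{i,p}$ with $p\ge1$ is tied to $Z_{i,p-1}$, and each $J_c$ is tied to $J_{c-1}$. This settles the case $v=V_{c,e}$. For a cap in stage $i$, it shows that $M_i$ is tied to $u$. There are two remaining cases.

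- If $v=W_{i,e}$, then $v\ge E_i$ by (2) and integrality. By (1), $Z_{i,0}=E_i$, which forces $Z_{i,0}=M_i$. So $v$ is tied to $u$ through $M_i$.
- If $v=K_{i,e}$, then
$$W_{i-1,e}-1<I_{i,e}\le U_{i,p}=\max\{W_{i-1,e}-1,\ W_{i-1,\bar e}-1,\ M_i\}.$$
Thus $I_{i,e}$ equals $W_{i-1,\bar e}-1$ or $M_i$. Both $W_{i-1,\bar e}$ and $M_i$ are tied to $u=Z_{i-1,p-1}$, and hence so is $v$.

Now let $\omega$ be admissible. The forward constraints and the caps hold. We check the return constraints, of which $F\ge Y_1$ is immediate.

*The constraint $Y_{r+1}\ge J_q$.* We have $J_q\le H_{r+1}$. If stage $r$ is refuted, then $a_r$ falsifies some clause $c$. The caps and (3) give $J_q\le J_c\le H_{r+1}-1$.

*The constraint $X_i\ge Y_{i+1}$.* By (1), the only case to check is $X_i=E_i-1$ and $Z_{i,0}=E_i$. Then $\Lambda_{i-1}\cup\{x_i\}$ is a false $i$-assignment, so $E_i=H_i$. The caps and (3) give $\Lambda_i\subseteq\Lambda_{i-1}\cup\{x_i\}$. Stage $i$ is therefore refuted, and $Y_{i+1}=E_i-1$.

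*The constraint $Y_i\ge X_i$, for existential $x_i$.* The only case to check is that stage $i-1$ is refuted and $E_i=H_i$. Then $\Lambda_{i-1}=a_{i-1}$, and both its extensions are false. So $X_i=E_i-1=Y_i$.

*The constraint $R_{i,x_i}\ge Y_{i+1}$.* By (1), it suffices to show that $Y_{i+1}\le H_i-2$ when $R_{i,x_i}$ is lowered. In that case $M_i=E_i-2$, $Z_{i,0}\le E_i-1$, and $\Lambda_i\subseteq a_{i-1}\cup\{\bar x_i\}$. We are done if $E_i<H_i$. We are also done if $a_{i-1}\cup\{\bar x_i\}$ is false, since stage $i$ is then refuted. Otherwise $\Lambda_{i-1}=a_{i-1}$ is false and has a true extension. So $x_i$ is universal and $a_{i-1}\cup\{x_i\}$ is false. This gives $X_i=E_i-1$ and $Z_{i,0}=H_i-2$.

*The constraint $R^-_{i,e}\ge K_{i,e}$.* The cap gives $K_{i,e}\le U_{i,p}$, which is at most the default value of $R^-_{i,e}$. Suppose that $R^-_{i,e}$ is lowered. If $e\notin a_{i-1}$, the cap and (3) give $K_{i,e}\le H_i-2$. If $e\in a_{i-1}$, then $R_{i,e}$ is lowered too, $\bar e\notin\Lambda_{i-1}$, and $M_i$ is short. All three lower bounds on $I_{i,e}$ are then at most $H_i-2$, and so is $K_{i,e}$.

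Next, each guarded constraint holds when its guard is short.

- If $M_0$ is short, then $Y_1\le-1$, so $F=-1$.
- If $M_i$ is short and $i\ge1$, then $U_{i,0}=H_i-1$, and $R_{i,0}$ is lowered iff stage $i-1$ is refuted. So $Y_i=R_{i,0}+1$.
- If $W_{i,e}$ is short, then $e\notin\Lambda_i$. So $R_{i,e}$ is lowered iff $R^-_{i,e}$ is, and the default values are non-increasing.

A violated guarded constraint thus has the same level as its guard. Hence $\mathrm{pref}(s_\omega)=\mu(\omega)$, and no schedule with these durations can do better. □

If $\Phi$ is false, stage $0$ is refuted, so $F=-1$ in every situation. Then $\omega\mapsto s_\omega$ is dynamic, and the problem is ODC by Lemma 2.

For the converse, let $S$ be a strategy witnessing ODC. For admissible $\omega$, the schedule $S(\omega)$ satisfies all basic constraints, since $\mathrm{opt}(\omega)\ge2$.

It also satisfies the guarded constraint of every short guard. To see this, let the guard have rank $\gamma$, and make all later links short. This does not move the two points of the constraint, since they precede all those links. The new situation is admissible. Its optimum is at least $\gamma$ by Lemma 2, because earlier guards have rank greater than $\gamma$. So the constraint must hold.

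**Lemma 3.** *Let $1\le i\le r+1$ and let $\omega$ be admissible. If the set $\Lambda_{i-1}$ of $s_\omega$ is a true $(i-1)$-assignment $a$, then $Y_i\ge E_i$ in $S(\omega)$.*

**Proof.** We use downward induction on $i$. Changing the links listed after $Y_i$ does not change the values that $S$ gives to $E_i$, $Y_i$ and, for $i\le r$, $X_i$. In the reference schedule, $W_{i-1,e}=E_i=H_i$ for every $e\in a$.

For $i=r+1$, make $V_{c,e}$ long iff $e\in a$. This situation is admissible, and each clause has a long link. Under $S$ we get $Y_{r+1}\ge J_q\ge\dots\ge J_0=E_{r+1}$.

For $i\le r$ we consider two continuations. In both, every link after $Y_i$ that is not mentioned is short.

*First continuation.* Make $M_i$ long, and make $W_{i,e}$ long for $e\in a\cup\{x_i\}$. This is admissible, and $\Lambda_i=a\cup\{x_i\}$. If this assignment is true, induction gives, under $S$,
$$X_i\ge Y_{i+1}\ge E_{i+1}\ge Z_{i,0}\ge M_i=E_i.\tag{4}$$

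*Second continuation.* Keep $M_i$ short. Make $W_{i,e}$ long for $e\in a\cup\{\bar x_i\}$, and $K_{i,e}$ long for $e\in a$. In the reference schedule, $Z_{i,0}\le E_i-1$, so the caps on the $W$-points hold by (2). For $e\in a$ we have $K_{i,e}\le U_{i,p}=H_i-1=W_{i-1,e}-1$. The situation is thus admissible, and $\Lambda_i=a\cup\{\bar x_i\}$.

Under $S$, we have $R^-_{i,e}\ge R_{i,e}$ for every $e\ne\bar x_i$. For $e\notin a$ this is the guarded constraint of a short guard. For $e\in a$ it follows from $R^-_{i,e}\ge K_{i,e}=I_{i,e}\ge R_{i,e}$. If $a\cup\{\bar x_i\}$ is true, induction gives
$$Y_i-1\ge R_{i,0}\ge R_{i,x_i}\ge Y_{i+1}\ge E_{i+1}\ge Z_{i,0}.\tag{5}$$

If $x_i$ is existential, at least one of (4) and (5) applies. The claim follows from $Y_i\ge X_i$ or from $Z_{i,0}\ge E_i-1$, respectively. If $x_i$ is universal, both apply. Then (5) and $Z_{i,0}\ge X_i-1$ give $Y_i\ge X_i$, and (4) gives $X_i\ge E_i$. □

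Suppose finally that $\Phi$ is true. Make $M_0$ long and all other links short. Lemma 3 gives $F\ge Y_1\ge E_1\ge M_0=T$. But $T$ and $F$ precede every contingent point, so they have the same values when all links are short, and there $T\ge F+1$. This contradiction shows that the problem is not ODC, and completes the proof of Theorem 2. □

### A.3 Proof of Theorem 3

Let $\varphi$ be a CNF formula with $r$ variables and $q\ge1$ nonempty clauses, and put $N=r+q+1$. Take executable points $J_0,\dots,J_N$.

Layer $p\le r$ has two *slots*, labelled $x_p$ and $\bar x_p$. Layer $r+1+c$ has one slot for each literal of clause $c$. A slot $e$ in layer $p$ is a link $(A_e,C_e)$ with interval $[2,3]$, together with the constraints $A_e\ge J_{p-1}$ and $J_p\ge C_e+1$.

Layer $r+1$ has a link $(J_r,C_*)$ with interval $[5,6]$, and the constraints
$$3\le J_{r+1}-J_r\le4,\qquad J_{r+1}\ge C_*-2.$$
Whenever a variable slot $e$ in layer $p$ and a clause slot $f$ in layer $p'$ have complementary labels, add the *bypass*
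$$A_f\ge C_e+1+4(p'-p-1).$$
Unspecified upper bounds on these differences are $4N$. All these constraints have constant level 2. The remaining constraint is $J_N-J_0\in[0,4N]$, with level 1 at $4N$ and level 2 elsewhere.

For fixed $\omega$, the links and the lower bounds form an acyclic graph. Longest paths from $J_0$ give a solution of $Q^1$ with $J_p\le4p$ for all $p$. Let $\lambda(\omega)$ be its value at $J_N$. Then $\mathrm{opt}(\omega)=2$ iff $\lambda(\omega)<4N$.

Let $\omega^+$ be $\omega$ with the duration of $C_*$ set to 6. A viable dynamic strategy has $J_{r+1}=J_r+4$ in $\omega^+$, and hence also in $\omega$, by Lemma 1. It therefore has $J_N-J_0\ge\lambda(\omega^+)$ in $\omega$. This bound is attained by giving the executable points their longest-path times for $\omega^+$. That strategy is viable, and each executable point depends only on links that finish strictly before it. So ODC fails iff some $\omega$ satisfies
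$$\lambda(\omega)<4N=\lambda(\omega^+).\tag{6}$$

Suppose that (6) holds. A path of length $4N$ for $\omega^+$ uses no bypass, since otherwise it would have the same length for $\omega$. It thus selects a slot of duration 3 in every variable layer and every clause layer. If a selected variable slot and a selected clause slot were complementary, their bypass would give $\lambda(\omega)=4N$. The selected variable slots therefore satisfy $\varphi$.

Conversely, take a satisfying assignment. Give duration 3 to the slots with true labels, 2 to the other slots, and 5 to $C_*$. Then $\lambda(\omega^+)=4N$. In $\omega$, a path through layer $r+1$ loses a unit there. A path through a bypass loses a unit in one of its two complementary slots. So (6) holds.

The problem is thus ODC iff $\varphi$ is unsatisfiable. □

### A.4 Proof of Theorem 4

Fix an input $(G,B)$ of Close. A constraint is *implied* if it holds throughout $B$ for every dynamic strategy that satisfies $G$ throughout $B$.

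**Lemma 4.**

1. *If $(C_j,v,c)$ is implied, so are $v\ge\min\{C_j,A_j+u_j+c\}$ and the arc $(A_j,v,\min\{l_j,u_j+c\})$.*
2. *Suppose that $(v,C_i,c)$ is implied. If $c>0$, or if $v=C_j$ with $j\ne i$ and $u_j+c>0$, then $(v,A_i,c-l_i)$ is implied.*
3. *All arcs and waits returned by Close are implied. If Close fails, no dynamic strategy satisfies $G$ throughout $B$.*

**Proof.** (1) If $v<C_j$ in some situation, increase the duration of $j$ to $u_j$. By Lemma 1, neither $v$ nor $A_j$ moves, so $v\ge A_j+u_j+c$. The arc follows because $C_j\ge A_j+l_j$.

(2) Decrease the duration of $i$ to $l_i$. By Lemma 1, $A_i$ does not move. If $c>0$, then $v$ precedes $C_i$ in the new schedule, so $v$ has not moved either. In the other case, part 1 gives $A_j<C_i$ in the new schedule. So $A_j$ has not moved, and neither has $v=C_j$. In both cases $A_i+l_i\ge v+c$.

(3) Follow a path in the tree of the forward search for $j$. Every expanded point has a positive label, so part 2 applies at each lower-case arc. Hence $(C_j,v,\eta_j(v)-u_j)$ is implied. By part 1, so are the wait and the added arc. In particular, $\eta_j(A_i)>l_j$ implies $A_i>A_j$. A failure on the stack therefore exhibits a cycle of strict precedences. A positive cycle in $G^-$ rules out the situation in which all durations are minimal.

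In the backward search, consider the tree path from a point $v$ with $\rho_i(v)>0$ to $C_i$. All its other points have labels at most $0$, so every nonempty prefix has positive length. Part 2 applies at each lower-case arc on this path, and once more at its end. So the arcs of $D$ are implied. □

Now suppose that Close succeeds, and let $G$, $D$ and $\eta$ be its output. Paths may repeat points. Call a path in $G^-$ *valid* if each of its lower-case arcs is immediately preceded by a subpath of positive length. Let $L(v,w)$ be the greatest length of a valid path from $v$ to $w$, or $-\infty$ if there is none. This is well defined because $G^-$ has no positive cycle. We have $L(v,v)=0$ and $L(u,w)\ge L(u,v)+L(v,w)$. Put
$$\theta_j(v)=\max\{\eta_j(v),L(A_j,v)\}.$$

**Lemma 5.**

1. *A schedule satisfying $G\cup D$ satisfies $w\ge v+L(v,w)$ for all $v,w$.*
2. *$L(A_j,v)\ge\min\{l_j,\theta_j(v)\}$.*
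3. *If $L(v,C_i)>0$, then $L(v,A_i)\ge L(v,C_i)-l_i$. If $j\ne i$ and $\theta_j(C_i)>0$, then $\theta_j(A_i)\ge\theta_j(C_i)-l_i$.*
4. *$\theta_j(w)\ge\theta_j(v)+L(v,w)$.*

**Proof.** Arcs added after the last search for $j$ leave only points whose $\eta_j$-label is at most $l_j$. Hence, for every arc $(v,w,c)$ of the final $G^-$ other than the lower-case arc of $j$,
$$\eta_j(v)>l_j\ \Longrightarrow\ \eta_j(w)\ge\eta_j(v)+c.\tag{7}$$

(1) We use induction on the number of arcs of a valid path, noting that its prefixes are valid. Only a path ending with a lower-case arc, say that of $i$, needs an argument. Walk back from $C_i$ to the first point $x$ with $\rho_i(x)>0$. Up to and including this point, each label is at least the length of the subpath to $C_i$. Validity therefore ensures that $x$ exists. Apply the induction hypothesis to the prefix ending at $x$, and then use the arc of $D$ from $x$ to $A_i$.

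(2) This follows from the arcs added when $j$ was finished.

(3) For the first statement, append the lower-case arc to a valid path of positive length. This also proves the second statement when $\theta_j(C_i)=L(A_j,C_i)$. Otherwise $\theta_j(C_i)=\eta_j(C_i)>l_j$ by part 2, and (7) applies.

(4) The claim is clear if $\theta_j(v)=L(A_j,v)$. So assume $\theta_j(v)=\eta_j(v)>l_j$, and take a longest valid path from $v$ to $w$. Define the *height* of a point on it as $\eta_j(v)$ plus the length of the prefix up to that point. Follow the path until the height first becomes at most $l_j$, or until the path ends.

This portion does not use the lower-case arc of $j$. Otherwise, its first use would be preceded by a positive subpath from some $y$ to $C_j$, with $\eta_j(y)>l_j$ by (7). The added arc $(A_j,y,l_j)$ would then close a positive cycle in $G^-$. So (7) shows that $\eta_j$ is at least the height all along this portion.

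If the portion is the whole path, we are done. Otherwise it ends at a point $x$ of height $h\le l_j$, and $G$ has an arc from $A_j$ to $x$ of length at least $h$. This arc, followed by the rest of the path, is valid. Indeed, a positive subpath that began before $x$ remains positive when started at $x$, since all earlier heights exceed $h$. Hence $L(A_j,w)\ge\eta_j(v)+L(v,w)$. □

**Lemma 6.** *If Close succeeds, some dynamic strategy satisfies $G$ throughout $B$. Moreover, let $S'$ be a dynamic strategy on a nonempty box $B'\subseteq B$ whose schedules satisfy $G$, $D$ and the waits. Then $S'$ extends to a dynamic strategy that satisfies $G$ throughout $B$.*

**Proof.** Let $s$ be the schedule being produced. Link $j$ is *running* at $t$ if $s(A_j)<t<s(C_j)$. Let $b_t(w)$ be the maximum of the terms
$$\min\{s(v),t\}+L(v,w)\quad(v\text{ any point}),\qquad s(A_j)+\theta_j(w)\quad(j\text{ running at }t).$$
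The agent knows $b_t$ at time $t$. By Lemma 5(4),
$$b_t(w)\ge b_t(v)+L(v,w).\tag{8}$$
The *execution rule from $t_0$* executes each remaining executable point $w$ at the first time $t\ge t_0$ with $b_t(w)\le t$.

For the first statement, use this rule from $t_0=0$. For the second, follow $S'$ as long as everything observed agrees with $S'(\omega')$ for some $\omega'\in B'$. At the first time $t_0$ at which this ceases to hold, switch to the rule. No switch occurs on $B'$. If a switch occurs, then $s$ agrees before $t_0$ with some schedule $s_0$ of $S'$. Both strategies are dynamic.

We prove by induction on $t\ge t_0$ that
$$s(w)\le t\ \Longrightarrow\ b_t(w)\le s(w).\tag{9}$$

*Case $s(w)<t=t_0$.* This occurs only after a switch. We have $\min\{s(v),t_0\}\le s_0(v)$ for all $v$, so Lemma 5(1) bounds the terms of the first kind. If $j$ is running, then $s_0(w)<t_0\le s_0(C_j)$. The wait and Lemma 5(1) then give $s(w)\ge s(A_j)+\theta_j(w)$.

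*Case $s(w)<t$ and $t>t_0$.* We show that $b_t(w)\le b_{t-1}(w)$. Every $v$ with $s(v)\ge t$ has $b_{t-1}(v)\ge t$. For executable $v$, this follows from the rule. For $v=C_j$, it follows from $\theta_j(C_j)\ge u_j$ if $j$ was running at $t-1$, and from $L(A_j,C_j)\ge1$ otherwise. By (8), the term of such a $v$ is at most $b_{t-1}(w)$.

The only other new terms come from links with $s(A_j)=t-1$. For these, the induction hypothesis gives $L(A_j,w)\le0$. Lemma 5(2) then gives $\theta_j(w)=L(A_j,w)$, so the term was already present.

*Case $s(w)=t$.* For executable $w$, (9) is the rule. Let $w=C_i$, and suppose that some term exceeds $t$. Its summand $L(v,C_i)$ or $\theta_j(C_i)$ is positive, and in the latter case $j\ne i$. Lemma 5(3) gives $b_t(A_i)>t-l_i\ge s(A_i)$, contrary to the previous cases.

Every point eventually occurs. Otherwise, fix a solution of $G^-$, and among the points that never occur take one, $w$, that is earliest in this solution. It is executable, and no point $v$ that never occurs has $L(v,w)>0$. So $b_t(w)\le t$ for large $t$, a contradiction.

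At the time of the last event, (9) gives $s(w)\ge s(v)+L(v,w)$ for all $v,w$. Hence $s$ satisfies $G$. □

**Correctness of Box-DC.** It suffices to consider $\alpha\le\beta^*$. Call a dynamic strategy on $B_1$ *$\alpha$-good* if it satisfies $Q^\beta$ throughout $B_\beta$ for every $\beta\le\alpha$. Such a strategy exists iff $P$ is $\alpha$-DC and $\Omega_\beta=B_\beta$ for $2\le\beta\le\alpha$. We show that it exists iff the first $\alpha$ calls of Close succeed.

Let $S$ be $\alpha$-good. We show by induction that its restriction to $B_\beta$ satisfies the input of the $\beta$-th call. This is clear for $\beta=1$. If it holds for $\beta$, then by Lemma 4(3) the call succeeds, and $S$ satisfies its output on $B_\beta$. On $B_{\beta+1}\subseteq B_\beta$ we have, for any label $\eta$,
$$\min\{C_j,A_j+\eta\}\ge C_j+\min\{0,\eta-u_j^{\beta+1}\}.$$
So all the inherited arcs hold on $B_{\beta+1}$.

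Conversely, suppose that the calls succeed. Lemma 6 gives a dynamic strategy satisfying $G_\alpha$ on $B_\alpha$. Now suppose that we have a dynamic strategy satisfying $G_{\beta+1}$ on $B_{\beta+1}$. It satisfies $G_\beta$ and $D_\beta$. Lemma 4(1), applied on $B_{\beta+1}$ to the arc that replaces a wait, gives
$$v\ge\min\{C_j,\ A_j+\min\{u_j^{\beta+1},\eta_j^\beta(v)\}\}=\min\{C_j,\ A_j+\eta_j^\beta(v)\}.$$
The strategy thus satisfies the waits of level $\beta$, and Lemma 6 extends it to $B_\beta$. Continuing down to $B_1$ yields an $\alpha$-good strategy.

**Running time.** As in Theorem 1, step 1 takes time $O(mn\log\ell+k\ell(m+n\log n))$. At level $\beta$, every arc outside $Q^\beta$ touches an endpoint of a link. Keeping only the longest of any parallel arcs, we have $O(m+kn)$ arcs.

We maintain a solution $\pi$ of $G^-$ as a potential. At each level we start from the solution of $Q^{\beta^*}$, which satisfies $Q^\beta$. The other arcs are inserted in $O(k)$ batches, each with a common tail or a common head.

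For a batch with tail $z$, attach its arcs to a new source, and compute longest-path lengths $h$ from that source with one Dijkstra search. The batch creates a positive cycle iff $h(z)>0$. If it does not, then $v\mapsto\max\{\pi(v),\pi(z)+h(v)\}$ is a solution of the enlarged graph. Batches with a common head are symmetric.

Each forward search ends in a push, a pop or a failure, and each link is pushed at most once. A level therefore takes $O(k)$ searches in all, each costing $O(m+kn+n\log n)$. □

### A.5 Proof of Corollary 1

The problems built for Theorem 3 are deadline problems, which gives hardness.

For membership, run Close on $Q^1$ and $B_1$. If it fails, $P$ is not ODC. Otherwise, fix a situation, and let $s$ be the schedule produced by the execution rule from time $0$. Let $s'$ be the schedule produced by any viable dynamic strategy. By Lemma 1, that strategy executes $X_0$ at a fixed time, which we take to be $0$.

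We show by induction on $t\ge0$ that $s'(v)\ge\min\{s(v),t\}$ for all $v$. This holds for $t=0$. For the inductive step, we must show that $s(w)>t$ implies $s'(w)>t$.

For contingent $w$, apply the hypothesis to its activation point and add the duration. For executable $w$, some term of $b_t(w)$ exceeds $t$. If it is of the first kind, use Lemmas 4(3) and 5(1). If it belongs to a running link $j$, then $s'(A_j)\ge s(A_j)$ and $s'(C_j)>t$, so
$$s'(w)\ge\min\{s'(C_j),\ s'(A_j)+\theta_j(w)\}>t.$$

Thus $s\le s'$ and $s(X_0)=0$, which gives $\mathrm{pref}(s)\ge\mathrm{pref}(s')$. So $P$ fails to be ODC iff the execution rule is suboptimal in some situation. Between two events, the condition $b_t(w)\le t$ either fails throughout or compares $t$ with a constant. The rule can therefore be simulated from event to event in polynomial time, and such a situation is a polynomially checkable certificate. □
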